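# THE SAMPLE SIZE NEEDED TO ESTIMATE A RANDOM PROJECTION OF A WELL-SPREAD LOG-CONCAVE DENSITY

Claude

*Autonomous unpublished manuscript*

A random projection layer is put in front of a density estimating net in the hope that fewer training observations will be needed. We determine how many are needed when the observations have a log-concave density in $\mathbb R^d$ which is well spread, i.e., whose covariance has norm at most $\Lambda$ and trace at least $d/\Lambda$, for a fixed $\Lambda>1$. The data are multiplied by an independent Gaussian matrix with $k=\lceil d^\alpha\rceil$ rows, and the density of the projected vector is estimated. For fixed $0<\alpha<1$, fixed small $\varepsilon$ and large $d$, the minimax sample size for expected $L_1$ error $\varepsilon$ has the exact order $k^m/\varepsilon^2$, where $m=\lfloor 1/(1-\alpha)\rfloor$. It is attained in polynomial time by a net with a triangular polynomial layer and a single Gaussian unit. The lower bound also covers estimators that see the unprojected data. A calibrated novelty detector is obtained as a by-product.

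**Keywords:** normal random projection, multivariate density estimation, log-concave densities, minimax sample size, radial basis functions, novelty detection.

## 1. Introduction

Skubalska-Rafajłowicz (2008) proposed to feed a Radial Basis Function (RBF) net with $Sx$ instead of $x\in\mathbb R^d$, where $S$ is a random $k\times d$ matrix. She showed that, for $k$ large enough, this changes the output at a fixed input only slightly. One of her motives was statistical, namely that the reduced net should be trainable from fewer observations. Preservation of distances does not settle this point. The net sees data with the density $f_S$ of $SX$, and nonparametric estimation in $k$ dimensions normally takes far more than polynomially many observations in $k$.

We show that the randomness of $S$ removes this cost for a large nonparametric class. Let $X$ have a log-concave density, with covariance of norm at most $\Lambda$ and trace at least $d/\Lambda$, where $\Lambda>1$ is fixed. No smoothness, symmetry or independence is assumed. Let $S$ be Gaussian and $k=\lceil d^\alpha\rceil$. For fixed $\alpha\in(0,1)$, fixed small $\varepsilon$ and large $d$, the number of observations necessary and sufficient for estimating $f_S$ with expected $L_1$ error $\varepsilon$ is, up to constant factors,

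$$\frac{k^{\lfloor 1/(1-\alpha)\rfloor}}{\varepsilon^2}.\tag{1}$$

Three features of this result deserve attention:

1. The cost is polynomial in $k$, although $k$ is a power of $d$.
2. The exponent is an integer determined by the strength of the compression. It jumps at $\alpha=\frac12,\frac23,\frac34,\dots$
3. The optimal order is reached by ordinary least squares, without selecting centres or a bandwidth.

**1.1. Earlier results on log-concave densities.** For a general log-concave density in $\mathbb R^k$, the required sample size is a power of $1/\varepsilon$ whose exponent grows linearly with $k$ (Kim and Samworth, 2016; Diakonikolas *et al.*, 2017; Kur *et al.*, 2019). Even at constant accuracy, uniform densities on convex bodies need $2^{c\sqrt k}$ observations (Goyal and Rademacher, 2009). A fixed projection does not help. If it retains the first $k$ coordinates, every isotropic log-concave density in $\mathbb R^k$ can occur as $f_S$.

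Work on random projections of distributions has concentrated on their approximate normality (Diaconis and Freedman, 1984; Reeves, 2017). For isotropic log-concave vectors, Klartag (2007) and Eldan and Klartag (2008) proved it in total variation and pointwise for $k\le cd^{\kappa}$, with a small universal $\kappa$. An optimal rate for $k=1$ is given by Klartag (2026). These theorems give no estimator once the projection ceases to be Gaussian. For $\alpha\ge2/3$ the order (1) exceeds the number of parameters of a Gaussian law, and this range is our main concern.

**1.2. The idea and its sources.** Hall and Li (1993) found that the regression of one random projection on another is almost linear. We prove that the regression on $k$ others is almost a polynomial of degree $m-1$, with a mean squared error of at most $(k/d)^m+k/d^2$, up to logarithmic factors. The residual is almost Gaussian, with almost constant variance. A derivative of order $m$ of the regression function involves at most $m+1$ rows of $S$. We therefore absorb the other rows into a conditional distribution, and study a bounded number of random directions at a time.

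Several ingredients are borrowed. Adding projections one at a time and applying a normal approximation to the conditional law is due to Reeves and Pfister (2019). Controlling its covariance by a matrix martingale follows stochastic localization (Eldan, 2013). The link between cumulants, Appell polynomials and the Poincaré inequality appears in recent work on the Kannan–Lovász–Simonovits conjecture (Bizeul *et al.*, 2026; Balasubramanian and Kasiviswanathan, 2026). Iterated Poincaré inequalities are standard (cf. Adamczak and Wolff, 2015). Removing a few rows, as well as the second moment calculation in our lower bound, is modelled on spin glass theory (Talagrand, 2011).

Section 2 describes the net, and Section 3 develops the required properties of random projections. The upper and lower bounds are proved in Sections 4 and 5. Section 6 combines them and treats novelty detection.

## 2. RBF nets with a triangular polynomial layer

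Fix $\Lambda>1$. Let $\mathcal F$ be the class of log-concave densities in $\mathbb R^d$ whose covariance $\Sigma$ satisfies

$$\Sigma\preceq\Lambda I,\qquad \operatorname{tr}\Sigma\ge d/\Lambda .$$

The mean and the covariance are unknown. The training sequence $X_1,\dots,X_n$ is drawn independently from $f\in\mathcal F$. The matrix $S$ is independent of it and has independent rows $s_1,\dots,s_k\sim N(0,I/d)$, where $k\le d$. Denote by $f_S$ the density of $SX$ for given $S$. The minimax risk is

$$\mathcal R(n,d,k)=\inf_{\hat g}\sup_{f\in\mathcal F}E\|\hat g-f_S\|_1 .$$

Here $\hat g$ ranges over densities computed, possibly with randomization, from $(S,X_1,\dots,X_n)$. The expectation includes $S$.

For an integer $m\ge1$, let $\mathcal N_m$ consist of the functions

$$q(y)=\prod_{j=1}^k(2\pi V_j)^{-1/2}\exp\Big(-\frac{(y_j-P_j(y_1,\dots,y_{j-1}))^2}{2V_j}\Big),\tag{2}$$

where $V_j>0$ and the polynomials $P_j$ have degree at most $m-1$. Each $q$ is a probability density. It is the output of one Gaussian radial unit, preceded by the layer $y\mapsto((y_j-P_j)/\sqrt{V_j})_{j\le k}$.

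**2.1. Training.** Put $\sigma=d^{-3}$ and proceed as follows:

(i) Replace each $X_l$ by $SX_l+\sigma Z_l$, with independent $Z_l\sim N(0,I_k)$.

(ii) For each $j$, regress coordinate $j$ by least squares on the monomials of degree at most $m-1$ in the preceding coordinates. This gives $\hat P_j$.

(iii) Let $\hat V_j$ be the mean squared residual, or $1$ if it vanishes.

Substitution into (2) gives the estimator $\hat g_m$. For fixed $m$, training takes $O(nkd+nk^{2m}+k^{3m})$ arithmetic operations, and processing a new observation takes $O(kd+k^m)$.

## 3. Random projections of log-concave vectors

Throughout, $d$ is large, $\delta=d^{-1/2}$ and $\ell=\log d$. Constants $c,C>0$ may depend on $m$, $\Lambda$ and the fixed orders of the tensors and derivatives involved. We write $\phi_v$ for the $N(0,v)$ density, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

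The notation $\xi\prec a$, or $\xi=O_\prec(a)$, means that for every $D$ there is $C_D$ such that $\Pr\{|\xi|>\ell^{C_D}a\}\le d^{-D}$ for large $d$, uniformly in the distributions and indices considered. A quantity is *negligible* if it is $\prec d^{-D}$ for every $D$. By the Cauchy–Schwarz inequality,

$$\xi\prec a,\quad a\ge d^{-C},\quad E\xi^2\le d^C\quad\Longrightarrow\quad E|\xi|\le\ell^{C'}a.\tag{3}$$

Log-concavity is preserved by marginals, convolutions and products of densities. We also use the following facts.

**(F1)** A log-concave law with covariance $A$, in dimension at most $2d$, satisfies the Poincaré inequality $\operatorname{var}h\le C\ell\|A\|E|\nabla h|^2$ (Klartag, 2023). Hence $\Pr\{|h-Eh|>t\}\le C\exp(-ct/\sqrt{\ell\|A\|})$ for 1-Lipschitz $h$ (Gromov and Milman, 1983).

**(F2)** Under a log-concave law, polynomials of bounded degree satisfy $EP^4\le C(EP^2)^2$, with $C$ independent of the dimension (Carbery and Wright, 2001).

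**(F3)** The Ornstein–Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from Gaussian $L_2$ to $L_p$, $p\ge2$. In particular, $P\prec(EP^2)^{1/2}$ for Gaussian polynomials of bounded degree (Janson, 1997).

**(F4)** For symmetric $d\times d$ matrices $B_a$ and independent standard normal $\gamma_a$, we have $\|\sum\gamma_aB_a\|\prec\|\sum B_a^2\|^{1/2}$ (Tropp, 2012).

**(F5)** Let $M_j$ be symmetric $p\times p$ martingale differences with $M_j\preceq bI$, whose conditional second moments sum to a matrix $\preceq VI$. The probability that some partial sum has an eigenvalue $\ge t$ is at most $p\exp(-t^2/(2V+2bt/3))$ (Tropp, 2011).

Call a log-concave law $\nu$ in $\mathbb R^d$, with covariance $A$, *regular* if

$$A\preceq3\Lambda I,\qquad \operatorname{tr}A\ge \frac d{3\Lambda},\qquad\operatorname{diam}\operatorname{supp}\nu\le4\sqrt{\Lambda d}.$$

**3.1. Cumulants and their traces.** Let $\kappa_q$ be the cumulant tensor of order $q$ of $\nu$, and let $\operatorname{tr}^j\kappa_q$ be its contraction over $j$ pairs of indices.

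**Lemma 1.** *Let $\nu$ be regular and centred, and let $q\ge2$. Then $\|\kappa_q(u,\cdot,\dots,\cdot)\|_{HS}\le\ell^C$ for unit vectors $u$. If $0\le2j\le q$ and $(q,j)\ne(2,1)$, then*

$$\|\operatorname{tr}^j\kappa_q\|_{HS}\le\ell^Cd^{\max(1,j)/2}.$$

*Proof.* Put $F(\theta)=\log Ee^{\langle\theta,X\rangle}$ and $\mathcal A_q(x)=\nabla_\theta^qe^{\langle\theta,x\rangle-F(\theta)}|_{\theta=0}$. For $q\ge1$ we have $E\mathcal A_q=0$, and for a symmetric tensor $T$,

$$\partial_{x_a}\langle T,\mathcal A_q\rangle=q\langle T(e_a,\cdot,\dots,\cdot),\mathcal A_{q-1}\rangle .$$

Induction with (F1) gives $E\langle T,\mathcal A_q\rangle^2\le\ell^C\|T\|^2_{HS}$. By duality,

$$\|E[h\mathcal A_q]\|_{HS}\le\ell^C\sqrt{\operatorname{var}h}.\tag{4}$$

Since $\kappa_q(u,\cdot,\dots,\cdot)=E[\langle u,X\rangle\mathcal A_{q-1}]$, the first claim follows. Thus the $d\times d^{q-1}$ matrix $K_q$ formed from $\kappa_q$ satisfies $\|K_q\|\le\ell^C$ and $\|K_q\|_{HS}\le\ell^C\sqrt d$. This is the case $j=0$.

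For $q\ge3$, differentiate the identity

$$\Delta F(\theta)=E\big[|X|^2e^{\langle\theta,X\rangle-F(\theta)}\big]-|\nabla F(\theta)|^2$$

$q-2$ times at zero. The left side gives $\operatorname{tr}\kappa_q$. The first term on the right has norm at most $\ell^C\sqrt d$, by (4) and $\operatorname{var}|X|^2\le C\ell d$. The second gives a bounded number of rearranged products $K_a^TK_b$ with $a,b\ge2$, each of norm at most $\|K_a\|\|K_b\|_{HS}\le\ell^C\sqrt d$. This is the case $j=1$. Every further contraction multiplies the norm by at most $\sqrt d$. ∎

**3.2. A bounded number of directions.** Let $\nu$ be regular and centred, and put $v_0=\operatorname{tr}A/d$ and $v=v_0+\sigma^2$. Fix $r$, take independent $s_1,\dots,s_r\sim N(0,I/d)$, and choose a non-empty set $O\subset\{1,\dots,r\}$ of observed directions. Define $U:\mathbb R^r\to\mathbb R$ by

$$\int\prod_{i\notin O}e^{t_i\langle s_i,x\rangle}\prod_{i\in O}\phi_{\sigma^2}(vt_i-\langle s_i,x\rangle)\,\nu(dx)=e^{U(t)}\prod_{i\notin O}e^{v_0t_i^2/2}\prod_{i\in O}\phi_v(vt_i).\tag{5}$$

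Suppose that $Y_i=\langle s_i,X\rangle+\sigma Z_i$ is observed for $i\in O$, where $X\sim\nu$ and the $Z_i$ are independent standard normal. Set $t_i=Y_i/v$ for these $i$. Derivatives of the logarithm of (5) in the other variables, at zero, are the conditional cumulants of the unobserved projections. Given $X$ alone, $Y_i$ is centred normal with bounded variance. Therefore $|Y_i/v|\le\ell$ except with negligible probability.

For a multi-index $\beta$, put

$$w_0(\beta)=\sum_i\lceil\beta_i/2\rceil,\qquad w(\beta)=\max\{1,\min(|\beta|-1,w_0(\beta))\}.$$

Both functions are nondecreasing, $w_0$ is subadditive, and

$$w(\beta+e_i)\ge\max\{1,w_0(\beta)\}\ge w(\beta).\tag{6}$$

**Lemma 2.** *For every fixed $\beta$,*

$$\sup_{|t|_\infty\le\ell}|\partial^\beta U(t)|\prec\delta^{w(\beta)}.\tag{7}$$

*If $r=3$ and $O=\{1\}$, then, uniformly for $|t_1|\le\ell$,*

$$\partial_2\partial_3U(t_1,0,0)=s_2^T\Big(A-\frac{As_1s_1^TA}{v}+t_1\kappa_3(s_1,\cdot,\cdot)\Big)s_3+O_\prec(\delta^3).\tag{8}$$

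*Proof.* For $z\in\mathbb C^r$ write $z\cdot z=\sum z_i^2$ and

$$M(z)=\int e^{\sum z_i\langle s_i,x\rangle}\nu(dx),\qquad\Phi(z)=M(z)e^{-v_0z\cdot z/2}.$$

Let $X,X'$ be independent with law $\nu$, and put $R=d^{1/10}$.

*Step 1. A region without zeros.* Put $b(x)=|x|^2/d-v_0$ and

$$e_z(x)=\exp\Big(\sum z_i\langle s_i,x\rangle-\frac{(z\cdot z)|x|^2}{2d}\Big).$$

Then $\Phi(z)=\int e^{(z\cdot z)b/2}e_z\,d\nu$. The Ornstein–Uhlenbeck operator with correlation $\rho$, acting on the $s_i$, maps $e_z$ to $e_{\rho z}$. Moreover, $Ee_z(x)=1$ and $Ee_z(x)\overline{e_z(x')}=\exp(|z|^2\langle x,x'\rangle/d)$. So (F3) gives

$$\big(E|\Phi(z)-1|^p\big)^{2/p}\le Ee^{\Theta}-2\operatorname{Re}Ee^{(z\cdot z)b(X)/2}+1,$$

where

$$\Theta=\tfrac12(z\cdot z)b(X)+\tfrac12\overline{(z\cdot z)}\,b(X')+(p-1)|z|^2\langle X,X'\rangle/d .$$

The variables $b(X)$ and $\langle X,X'\rangle/d$ are centred and $C\delta$-Lipschitz on the support. For $|z|_\infty\le2R$, (F1) shows that both exponents have exponential tails at scale $C_pR^2\delta\sqrt\ell\le d^{-1/4}$. The right side is therefore $O(d^{-1/4})$.

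By Cauchy's formula, $\sup_{|z|_\infty\le R}|\Phi-1|$ is at most $2^r$ times the average of $|\Phi-1|$ over the torus of radius $2R$. Its $L_p$ norm is thus $O(d^{-1/8})$ for each fixed $p$. Outside an event of negligible probability, which we discard, the supremum is at most $1/2$. Then $\Psi=\log\Phi$ is analytic and bounded by $1$ for $|z|_\infty\le R$.

*Step 2. Derivatives of $\Psi$.* Put $c_\beta=\partial^\beta\Psi(0)$. It vanishes for $|\beta|\le1$. For $|\beta|=q\ge2$ it equals $\kappa_q(s_1^{\otimes\beta_1},\dots,s_r^{\otimes\beta_r})$, with $v_0$ subtracted when $\beta=2e_i$.

Expand this polynomial in Wick products of the $s_i$. A term with $j$ pairings has $L_2$ norm at most $C\delta^q\|\operatorname{tr}^j\kappa_q\|_{HS}$. Only copies of the same row can be paired, so $j\le\sum\lfloor\beta_i/2\rfloor$. The term with $(q,j)=(2,1)$ is exactly the subtracted $v_0$. Since $q-\max(1,\sum\lfloor\beta_i/2\rfloor)=w(\beta)$, Lemma 1 and (F3) give $c_\beta\prec\delta^{w(\beta)}$.

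For $|z|_\infty\le2\ell$, Cauchy's estimates yield

$$\partial^\beta\Psi(z)=\sum_{|\gamma|<N}c_{\beta+\gamma}\frac{z^\gamma}{\gamma!}+O\big((\ell/R)^N\big).$$

Choose a large fixed $N$. The monotonicity of $w$ gives

$$\sup_{|z|_\infty\le2\ell}|\partial^\beta\Psi(z)|\prec\delta^{w(\beta)}.\tag{9}$$

*Step 3. Fourier inversion.* For every real $t$,

$$\phi_{\sigma^2}(a)=\frac1{2\pi}\int e^{za+\sigma^2z^2/2}\,d\xi,\qquad z=t+\mathrm i\xi .$$

Insert this in (5) with $t=t_i$ and $a=\langle s_i,x\rangle-vt_i$. The result is

$$e^{U(t)}=E_W\Phi(t+\mathrm iW),\tag{10}$$

where $W$ has independent $N(0,1/v)$ coordinates in $O$ and zeros elsewhere.

We claim that the part of (10) with $|W|_\infty>\ell$ is negligible, together with its derivatives of any fixed order, uniformly for $|t|_\infty\le\ell$. For $\ell<|W|_\infty\le R/3$ this follows from Step 1, Cauchy's estimates and the Gaussian tail bound.

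Let $Q(t)$ be the part with $|W|_\infty>R/3$. It is an entire function. Consider the complex box $|\operatorname{Re}t|_\infty\le2\ell$, $|\operatorname{Im}t|_\infty\le\sigma$. For $t$ in the box and $z=t+\mathrm iW$,

$$|e^{-v_0z\cdot z/2}|\,e^{-v|W|^2/2}\le Ce^{-\sigma^2|W|^2/4}.$$

Integration over the rows gives

$$E|M(z)|^2\le E\exp\frac{|\operatorname{Re}z|^2|X+X'|^2-|\operatorname{Im}z|^2|X-X'|^2}{2d}\le e^{C\ell^2}\big(e^{-cR^2}+e^{-c\sqrt{d/\ell}}\big).$$

Here we used $|\operatorname{Im}z|\ge R/4$, $E|X-X'|^2\ge cd$ and (F1). Thus $E|Q(t)|\le C\sigma^{-r}e^{-R}$ in the box. On the real cube $|t|_\infty\le\ell$, each derivative of $Q$ is bounded by $\sigma^{-C}$ times the integral of $|Q|$ over the box. Markov's inequality proves the claim.

*Step 4. Taking logarithms.* Let $E'$ denote expectation over $W$ conditioned on $|W|_\infty\le\ell$, and put

$$G(t,W)=\Psi(t+\mathrm iW)-\Psi(t)=\int_0^1\mathrm iW\cdot\nabla\Psi(t+\mathrm i\lambda W)\,d\lambda .$$

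By (9) and (6), $\partial^\gamma G\prec\delta^{\max(1,w_0(\gamma))}$, uniformly in $t$ and $W$. In particular, $E'e^G=1+O_\prec(\delta)$. Step 3 now shows that

$$U=\Psi+\log E'e^G,$$

up to an error which is negligible together with its derivatives.

Write $[h]=E'(he^G)/E'e^G$. For $\beta\ne0$, the derivative $\partial^\beta\log E'e^G$ is a finite sum of products of averages $[\prod\partial^\gamma G]$. In each summand the multi-indices $\gamma$ add up to $\beta$. By subadditivity it is $\prec\delta^{w_0(\beta)}$. Together with (9) and (6), this proves (7).

For (8), note that $w(2,1,0)=2$ and $w(2,1,1)=3$. At $t=(t_1,0,0)$, Taylor's formula and (9) give

$$\partial_2\partial_3\Psi=c_{011}+c_{111}t_1+O_\prec(\delta^3),\qquad\partial_2\partial_3G=\mathrm ic_{111}W_1+O_\prec(\delta^3),$$

$$\partial_2G=\mathrm ic_{110}W_1+O_\prec(\delta^2),\qquad\partial_3G=\mathrm ic_{101}W_1+O_\prec(\delta^2).$$

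We have $c_{110},c_{101}\prec\delta$, $c_{111}\prec\delta^2$, $[W_1]\prec\delta$ and $[W_1^2]=1/v+O_\prec(\delta)$. Hence

$$\partial_2\partial_3\log E'e^G=[\partial_2\partial_3G]+[\partial_2G\,\partial_3G]-[\partial_2G][\partial_3G]=-\frac{c_{110}c_{101}}v+O_\prec(\delta^3),$$

which gives (8). ∎

**3.3. Conditioning on many directions.** Let $X$ have a regular law whose covariance satisfies the stronger bounds

$$A_0\preceq2\Lambda I,\qquad\operatorname{tr}A_0\ge d/(2\Lambda).\tag{11}$$

Put $Y=SX+\sigma Z$. For $J\subset\{1,\dots,k\}$, let $\nu_J$ be the law of $X$ given $(s_i,Y_i)_{i\in J}$. Its density is the original one multiplied by a constant and by $\prod_{i\in J}\phi_{\sigma^2}(Y_i-\langle s_i,x\rangle)$. So it is log-concave, with the same support. Under this conditioning, the rows and noises outside $J$ keep their laws and remain independent of $X$.

**Lemma 3.** *If $k\le d^{m/(m+1)}$, then, for every deterministic $J$, the probability that $\nu_J$ is not regular is negligible.*

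*Proof.* First add one observation $(s,Y)$ to a regular law, which we may centre. Let $A$ and $A^+$ be the covariances before and after the observation. Define $\mathcal E$ by

$$A^+-A=-\frac{Ass^TA}v+\frac Yv\kappa_3(s,\cdot,\cdot)+\mathcal E .$$

For independent test rows $s_2,s_3$, formula (8) says that $s_2^T\mathcal Es_3\prec\delta^3$. Given $(s,Y)$, this variable has second moment $\|\mathcal E\|_{HS}^2/d^2$. By (F3) and the Paley–Zygmund inequality, its modulus is at least $\|\mathcal E\|_{HS}/(2d)$ with probability at least $c$. Hence $\|\mathcal E\|_{HS}\prec\delta$, and so $\operatorname{tr}\mathcal E\prec1$.

For a unit vector $u$, Lemma 1 gives

$$u^T\sum_a\kappa_3(e_a,\cdot,\cdot)^2u=\|\kappa_3(u,\cdot,\cdot)\|_{HS}^2\le\ell^C.$$

Thus $\|\kappa_3(s,\cdot,\cdot)\|\prec\delta$ by (F4). Lemma 1 also gives $\operatorname{tr}\kappa_3(s,\cdot,\cdot)\prec1$.

Fix $D\ge3$, on which the constants may now depend. With probability at least $1-d^{-D}$, the increment $B=A^+-A$ satisfies

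$$B\preceq\ell^C\delta I,\qquad B^2\preceq\ell^C(Ass^TA+\delta^2I),\qquad|\operatorname{tr}B|\le\ell^C.\tag{12}$$

In addition, $\|B\|\le Cd$ always, and $EB\preceq0$ by the law of total covariance.

Now reveal the observations in $J$ successively, and stop at the first irregular conditional law. Let $\tilde B_j$ be the $j$-th increment if the process has not stopped before that step and (12) holds, and zero otherwise. With $E_j$ denoting expectation given the past,

$$E_j\tilde B_j^2\preceq\ell^C\delta^2I,\qquad\|E_j\tilde B_j\|\le\ell^C\delta,\qquad E_j\tilde B_j\preceq Cd^{1-D}I.$$

Apply (F5) to $\tilde B_j-E_j\tilde B_j$. All partial sums are $\preceq I/2$, except with the negligible probability $d\exp(-c\ell^{-C}/(k/d+\delta))$. The probability that (12) ever fails is at most $kd^{-D}$.

Outside these events, every covariance up to and including the stopping time is $\preceq A_0+I\preceq3\Lambda I$. Its trace is at least $d/(2\Lambda)-k\ell^C\ge d/(3\Lambda)$. So no irregular law is met. As $D$ is arbitrary, the lemma follows. ∎

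## 4. Accuracy of the net with a random projection layer

We can now bound the error of the net of Section 2.

**Theorem 1.** *For every integer $m\ge1$ and every $\Lambda>1$ there are $C$ and $d_0$ such that, for $d\ge d_0$, $1\le k\le d$, $1\le n\le d^{m+2}$ and $f\in\mathcal F$,*

$$E\|\hat g_m-f_S\|_1\le C\sqrt{\frac{k^m}n}+(\log d)^C\Bigg(\sqrt{\frac{k^{m+1}}{d^m}}+\frac kd\Bigg).$$

*Proof.* We may assume $k\le d^{m/(m+1)}$ and $n\ge k^m$, since otherwise the right side exceeds $2$.

*Step 1. Truncation and the added noise.* Condition $f$ on the ball of radius $2\sqrt{\Lambda d}$ about its mean. By (F1), the mass removed and the change of covariance are negligible. Since $n\le d^{m+2}$, so is the change of the risk. We may therefore assume that $f$ is regular and satisfies (11).

Let $\mathcal G$ be the event that $\|S\|\le3$ and $SA_0S^T\succeq cI$. By (11), at least $c'd$ eigenvalues of $A_0$ exceed $1/(4\Lambda)$. The singular values of a standard Gaussian $k\times p$ matrix, $k\le p$, lie within $\sqrt p\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). As $k=o(d)$, the complement of $\mathcal G$ has negligible probability for small $c$.

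Let $g$ be the density of $Y=SX+\sigma Z$ given $S$. We compare it with $f_S$. An isotropic log-concave density $h$ in $\mathbb R^k$ satisfies $h(z)\ge e^{-2k}\sup h$ for $|z|\le1/9$ (Fradelizi, 1997; Lovász and Vempala, 2007, Theorem 5.14). For such $z$ and $0<\lambda<1$, log-concavity gives

$$(1-\lambda)^kh((1-\lambda)y+\lambda z)\ge(1-3k\lambda)h(y).$$

The left side is a density in $y$, so it is within $6k\lambda$ of $h$ in $L_1$. Comparing $z$ with $0$ yields $\|h(\cdot+u)-h\|_1\le108k|u|$ for all $u$. Consequently, on $\mathcal G$,

$$\|g-f_S\|_1\le Ck^{3/2}\sigma\le C/d.\tag{13}$$

*Step 2. The conditional laws.* Let $g_j$ be the density of $Y_j$ given $S$ and $Y_{<j}=(Y_1,\dots,Y_{j-1})$. Denote its mean and variance by $b_j$ and $u_j$. For fixed $S$, these are smooth functions of $Y_{<j}$.

Take a derivative $\partial^\beta$ of bounded positive order in these variables. Let $O$ be the support of $\beta$ and $J=\{1,\dots,j-1\}\setminus O$. By Lemma 3, $\nu_J$ is regular except with negligible probability. Let $a$ be its mean. Apply Lemma 2 to the centred $\nu_J$ and the rows indexed by $O\cup\{j\}$. By (5),

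$$b_j=\langle s_j,a\rangle+\partial_jU(t),\qquad u_j=v+\partial_j^2U(t),$$

where $t_j=0$ and $t_i=(Y_i-\langle s_i,a\rangle)/v$ for $i\in O$. Neither $a$ nor $v$ depends on the variables being differentiated. Therefore

$$\partial^\beta b_j\prec\delta^{w(\beta+e_j)},\qquad\partial_iu_j\prec\delta^2\quad(i<j).\tag{14}$$

Next apply Lemma 2 to the centred $\nu_{\{1,\dots,j-1\}}$ and the single observed row $s_j$. After the corresponding shift, $g_j(y)=\phi_v(y)e^{U(y/v)}$. The second order Taylor polynomial of $U$ at zero has coefficients $\prec\delta$. Its remainder on $[-\ell,\ell]$ is $\prec\delta^2$, since $w(3)=2$. Thus, on $[-v\ell,v\ell]$, the density $g_j$ is a constant multiple of $(1+O_\prec(\delta^2))q_j$. Here $q_j$ is a normal density with mean $\prec\delta$ and variance $v+O_\prec(\delta)$.

Outside this interval, $1+y^2$ has a negligible integral against $q_j$. The same holds for $g_j$ by Markov's inequality, because its average over $s_j$ has Gaussian tails. So the constant multiple is $1+O_\prec(\delta^2)$, and $u_j=v+O_\prec(\delta)$. In particular, $u_j\ge c$ except with negligible probability.

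Write the Kullback–Leibler divergence as $\int(g_j\log(g_j/q_j)-g_j+q_j)$. The interval contributes $O_\prec(\delta^4)$. The rest is negligible, since $g_j\le1/\sigma$ implies $\log(g_j/q_j)\le C(\ell+y^2)$. Matching the mean and variance can only reduce the divergence, and hence

$$\mathrm{KL}(g_j\|N(b_j,u_j))\prec\delta^4.\tag{15}$$

Rule (3) applies to (15) and to the squares of (14). Indeed, the derivatives in (14) are powers of $\sigma^{-2}$ times conditional cumulants of the $\langle s_i,X\rangle$, so they are at most $d^C(1+\|S\|)^C$. Also $\sigma^2\le u_j\le\sigma^2+Cd\|S\|^2$, and the divergence in (15) is at most $\frac12\log(u_j/\sigma^2)$.

*Step 3. Approximation by a net.* Let $|\beta|=m$, and let the support of $\beta$ have $r$ elements. There are at most $Ck^r$ such multi-indices. If $r=m$, then $w(\beta+e_j)=m$. If $r<m$, then $w(\beta+e_j)\ge r+1$. By (14),

$$\sum_{|\beta|=m}E(\partial^\beta b_j)^2\le\ell^C\Big(\frac{k^m}{d^m}+\frac k{d^2}\Big),\qquad E|\nabla u_j|^2\le\ell^C\frac k{d^2}.\tag{16}$$

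Fix $S\in\mathcal G$. Choose $P_j$ of degree at most $m-1$ so that

$$E[\partial^\gamma(b_j-P_j)\mid S]=0\qquad\text{for all }|\gamma|\le m-1 .$$

This is a triangular system, solved from the highest degree downwards. Put $V_j=E[u_j\mid S]$. Given $S$, the vector $Y_{<j}$ is log-concave with bounded covariance. Apply (F1) $m$ times to $b_j-P_j$ and once to $u_j$, and then average over $S$. By (16),

$$E1_{\mathcal G}(b_j-P_j)^2+E1_{\mathcal G}(u_j-V_j)^2\le\ell^C\Big(\frac{k^m}{d^m}+\frac k{d^2}\Big).\tag{17}$$

Let $q$ be the net (2) with these parameters, and put $\psi(x)=x-1-\log x$. The chain rule gives

$$\mathrm{KL}(g\|q)=\sum_jE\Big[\mathrm{KL}(g_j\|N(b_j,u_j))+\frac12\psi\Big(\frac{u_j}{V_j}\Big)+\frac{(b_j-P_j)^2}{2V_j}\,\Big|\,S\Big].$$

We have $\psi(x)\le(x-1)^2/x$, and $\Pr\{V_j<c/2\}\le2\Pr\{u_j<c\}$ is negligible. By the polynomial bounds at the end of Step 2, the cases $u_j<c$ and $V_j<c/2$ contribute negligibly. Thus (15) and (17) yield

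$$E\Big[1_{\mathcal G}\inf_{q\in\mathcal N_m}\mathrm{KL}(g\|q)\Big]\le\ell^C\Big(\frac{k^{m+1}}{d^m}+\frac{k^2}{d^2}\Big).\tag{18}$$

*Step 4. Least squares.* In this step $S$ is fixed. The infimum in (18) is attained by the net $q^*$ in which $P_j^*$ is the $L_2(g)$ projection of $Y_j$ on the admissible polynomials and $V_j^*=E(Y_j-P_j^*)^2$. By orthogonality,

$$\mathrm{KL}(g\|\hat g_m)=\mathrm{KL}(g\|q^*)+\frac12\sum_j\Big[\psi\Big(\frac{V_j^*}{\hat V_j}\Big)+\frac{\|\hat P_j-P_j^*\|^2_{L_2(g)}}{\hat V_j}\Big].\tag{19}$$

Fix $j$. Let the vector $\eta$ list an orthonormal basis of the admissible polynomials. Its length is $p\le k^{m-1}$. Put $e=(Y_j-P_j^*)/\sqrt{V_j^*}$. The coordinates of $\bar\eta=(\eta,e)$ are orthonormal polynomials of bounded degree, so $E|\bar\eta|^2\bar\eta\bar\eta^T\preceq CpI$ by (F2).

Apply (F5) to the independent copies of $I-\bar\eta\bar\eta^T$. The empirical Gram matrix of $\bar\eta$ is $\succeq I/2$ for all $j$, except with probability at most

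$$2k^m\exp(-cn/k^{m-1})\le Ck^m/n.$$

On this event $x=\hat V_j/V_j^*\ge1/2$. Let $\Gamma$, $h$ and $\zeta$ be the empirical means of $\eta\eta^T$, $e\eta$ and $e^2-1$. The normal equations give

$$\|\hat P_j-P_j^*\|^2_{L_2(g)}=V_j^*|\Gamma^{-1}h|^2\le4V_j^*|h|^2,\qquad x=1+\zeta-h^T\Gamma^{-1}h.$$

For $x\ge1/2$ we have $\psi(1/x)\le2\min(|x-1|,|x-1|^2)$. The $j$-th summand in (19) is therefore at most $C(\zeta^2+|h|^2)$. By (F2), the latter has expectation at most $Cp/n$. Summation over $j$ gives $Ck^m/n$.

Combine this with (18), Pinsker's inequality and (13). On the exceptional events, bound the $L_1$ error by $2$. ∎

## 5. A lower bound for all estimators

The first term in Theorem 1 cannot be improved once $k\ge d^{1-1/m}$. The reason is that a Gaussian density can then be perturbed by a random form of degree $m$ which is weak enough to preserve log-concavity, yet remains visible after projection.

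**Theorem 2.** *For every integer $m\ge1$ and every $\Lambda>1$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$, $d^{1-1/m}\le k\le d$ and $1\le n\le d^{m+2}$,*

$$\mathcal R(n,d,k)\ge c\min\Big\{1,\sqrt{k^m/n}\Big\}.$$

*Proof.* For a small constant $a_0$, put $a=a_0\min\{1,\sqrt{k^m/n}\}$ and $\tau=a^2/k^m$. Then

$$n\tau\le1,\qquad\tau d^{m-1}\le a^2.\tag{20}$$

The constants below do not depend on $a_0$. Suppose first that $m\ge2$.

*Step 1. A prior on densities.* Let $T$ be a tensor of order $m$ in $\mathbb R^d$ with independent standard normal entries, independent of $S$. Let $\chi(x)=\chi_0(|x|^2/d)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. The Gaussian field

$$H(x)=\sqrt\tau\,\chi(x)\langle T,x^{\otimes m}\rangle$$

has covariance $K(x,x')=\tau\chi(x)\chi(x')\langle x,x'\rangle^m$. With $\varphi$ denoting the standard normal density of the appropriate dimension, put

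$$f_T(x)=\varphi(x)\,e^{H(x)-K(x,x)/2}/N_T,$$

where $N_T$ is the normalizing constant.

A union bound over nets of the sphere shows that, with probability at least $1-e^{-d}$, we have $|T(u_1,\dots,u_m)|\le C\sqrt d$ for all unit vectors $u_i$. The $j$-th derivative of $\chi$ has norm at most $Cd^{-j/2}$. So, by (20), the Hessian of $H(x)-K(x,x)/2$ then has norm at most

$$C\sqrt{\tau d^{m-1}}+C\tau d^{m-1}\le Ca$$

everywhere. On this event $f_T$ is log-concave. The inequalities of Cramér–Rao and of Brascamp and Lieb (1976) place its covariance between $(1+Ca)^{-1}I$ and $(1-Ca)^{-1}I$. For small $a_0$ we obtain

$$\Pr\{f_T\notin\mathcal F\}\le e^{-d}.\tag{21}$$

The prior is rotation invariant, and the $L_1$ distance is invariant under invertible linear maps. In computing the Bayes risk given $S$, we may therefore assume that $S$ retains the first $k$ coordinates. Write $x=(y,z)$ accordingly, and let $g_T(y)$ be the marginal of $f_T$.

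*Step 2. Linearization.* Let $y,z,z'$ be independent standard normal vectors, independent of $T$. Put

$$\rho(y)=E_ze^{H(x)-K(x,x)/2},\qquad\rho_1(y)=E_zH(x),\qquad L_T=\rho_1-E_y\rho_1 .$$

Then $N_T=E_y\rho$ and $g_T/\varphi=\rho/N_T$. With $K=K((y,z),(y,z'))$, integration over $T$ gives

$$E(\rho-1-\rho_1)^2=E(e^K-1-K),\qquad E\rho_1^4\le3EK^2.$$

Where $K\neq0$, both $|y|^2$ and $|\langle z,z'\rangle|$ are at most $4d$. Using $\tau k^m=a^2$, (20) and $m\ge2$, we get $|K|\le Ca^2\Xi$, where

$$\Xi=1+(|y|^2-2k)_++\frac{\langle z,z'\rangle^2}d\,1\{|z|^2\le4d\}.$$

Chi-squared and Gaussian tail bounds give $Ee^{c\Xi}\le C$. Hence, for small $a_0$, both moments above are at most $Ca^4$. By Jensen's inequality,

$$E(\rho-N_T-L_T)^2\le Ca^4,\qquad E(\rho-N_T)^2+E(N_T-1)^2\le Ca^2.$$

The $L_1(\varphi)$ distance between $\rho/N_T-1$ and $\rho-N_T$ equals $|1-N_T|\,E_y|\rho/N_T-1|$. It is at most $2|1-N_T|\,E_y|\rho-N_T|$ when $N_T\ge1/2$, and at most $4(1-N_T)^2$ otherwise. We conclude that

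$$E\|g_T-\varphi(1+L_T)\|_1\le Ca^2,\qquad EL_T(y)^4\le Ca^4.\tag{22}$$

*Step 3. Coefficients which cannot be learned.* For an $m$-element set $J\subset\{1,\dots,k\}$, put $y^J=\prod_{i\in J}y_i$. Let $\theta_J$ be $(m!)^{-1/2}$ times the sum of the entries of $T$ indexed by the orderings of $J$. It is a standard normal coordinate of $T$. Since $\chi$ is even in each variable, $y^J$ is the only monomial of degree $m$ with a nonzero Gaussian integral against $\chi y^J$. Thus

$$E_y[L_Ty^J]=\omega\sqrt{\tau m!}\,\theta_J,\qquad\omega=E[\chi(x)(y^J)^2]\ge1/2.\tag{23}$$

The Fisher information about $\theta_J$ in one unprojected observation is at most $\tau m!\int\chi^2(y^J)^2f_T$. The average of $f_T$ over $T$ is rotation invariant, and $\chi$ vanishes for $|x|^2\ge4d$. So the average information is at most $4^mm!\,\tau$. Apply the van Trees inequality (Gill and Levit, 1995) conditionally on the orthogonal coordinates of $T$, and then Jensen's inequality. By (20), every estimator satisfies

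$$E(\hat\theta_J-\theta_J)^2\ge(1+4^mm!\,n\tau)^{-1}\ge c.\tag{24}$$

*Step 4. The Bayes risk.* Draw $T'$ from the posterior law of $T$, independently of $T$ given the data. By (24), $E(\theta_J-\theta'_J)^2\ge2c$. Put $\Delta=L_T(y)-L_{T'}(y)$, with an independent standard normal $y$. The monomials $y^J$ are orthonormal, so Bessel's inequality and (23) give

$$E\Delta^2\ge c\tau\binom km\ge ca^2.$$

By (22), $E\Delta^4\le Ca^4$. Hölder's inequality yields $E|\Delta|\ge(E\Delta^2)^{3/2}(E\Delta^4)^{-1/2}\ge ca$. Thus, for any estimator $\hat g$,

$$2E\|\hat g-g_T\|_1\ge E\|g_T-g_{T'}\|_1\ge ca-Ca^2\ge ca/2,$$

provided that $a_0$ is small. By (21), densities outside $\mathcal F$ contribute at most $2e^{-d}$ to the risk. This is $o(a)$, because $n\le d^{m+2}$. The case $m\ge2$ follows.

For $m=1$, let $f_T$ be the $N(\sqrt\tau T,I)$ density, which belongs to $\mathcal F$. Let $\theta$ consist of the first $k$ coordinates of $T$, and put $L_T(y)=\sqrt\tau\langle\theta,y\rangle$. Then

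$$E(g_T/\varphi-1-L_T)^2=E\big(e^{\tau|\theta|^2}-1-\tau|\theta|^2\big)\le Ca^4.$$

The Fisher information for each coordinate is $\tau$. So (22)–(24) hold with $\omega=1$, and Step 4 applies unchanged. ∎

## 6. Sample size and novelty detection

Let $n^*(\varepsilon,d,k)$ be the smallest $n$ for which $\mathcal R(n,d,k)\le\varepsilon$.

**Corollary 1.** *Fix $\Lambda>1$.*

1. *Let $0<\alpha<1$, $k=\lceil d^\alpha\rceil$ and $m=\lfloor1/(1-\alpha)\rfloor$. There are $c,C,\varepsilon_0>0$, depending only on $m$ and $\Lambda$, such that for $0<\varepsilon<\varepsilon_0$ and $d\ge d_0(\alpha,\Lambda,\varepsilon)$,*
$$c\,k^m/\varepsilon^2\le n^*(\varepsilon,d,k)\le C\,k^m/\varepsilon^2 .$$
*The upper bound is attained by $\hat g_m$.*

2. *For any sequence $k=k(d)\le d$, the risk can be made to tend to zero with a sample size polynomial in $d$ if and only if $\limsup\log k/\log d<1$.*

*Proof.* In Part 1 we have $1-1/m\le\alpha<m/(m+1)$. The left inequality permits the use of Theorem 2. The right one makes the second term in Theorem 1 tend to zero.

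In Part 2, if the upper limit is below $1$, use Theorem 1 with a large fixed $m$ and $n=d^{m+1}$. Otherwise, let $n\le d^B$ and choose an integer $m\ge B+1$. For infinitely many $d$ we have $k\ge d^{1-1/m}$, and hence $k^m\ge n$. Theorem 2 bounds the risk away from zero for these $d$. ∎

Table 1. The first steps of the minimax sample size for the class $\mathcal F$ and $k=\lceil d^\alpha\rceil$.

| $\alpha$ | $(0,\frac12)$ | $[\frac12,\frac23)$ | $[\frac23,\frac34)$ | $[\frac34,\frac45)$ |
|---|---|---|---|---|
| degree of the $P_j$ | 0 | 1 | 2 | 3 |
| order of $\varepsilon^2n^*$ | $k$ | $k^2$ | $k^3$ | $k^4$ |

The trained net also supplies its own novelty threshold. For a nominal false alarm probability $p\in(0,1)$, let $t_p$ be the $(1-p)$-quantile of the $\chi^2_k$ distribution. Declare $x$ in control when $Sx$ belongs to

$$B=\Big\{y:\sum_j(y_j-\hat P_j(y_{<j}))^2/\hat V_j\le t_p\Big\}.$$

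**Corollary 2.** *Let $\epsilon=\|\hat g_m-f_S\|_1$, whose expectation is bounded in Theorem 1. Given $S$ and the trained net, the false alarm probability differs from $p$ by at most $\epsilon/2$. Every measurable $B'\subset\mathbb R^k$ whose volume does not exceed that of $B$ satisfies $\int_{B'}f_S\le\int_Bf_S+\epsilon$.*

*Proof.* Under $\hat g_m$, the normalized residuals are independent and standard normal, so $\int_B\hat g_m=1-p$. Since $B$ is an upper level set of $\hat g_m$, we have $\int_{B'}\hat g_m\le\int_B\hat g_m$. Replacing $\hat g_m$ by $f_S$ changes the mass of any set by at most $\epsilon/2$. ∎

## 7. Conclusions

For well-spread log-concave data, a Gaussian projection to $k=\lceil d^\alpha\rceil$ dimensions turns a nonparametric problem into one with an order of $k^m$ effective parameters, where $m=\lfloor1/(1-\alpha)\rfloor$. A polynomial layer followed by one radial unit learns them at the optimal rate (Theorems 1 and 2).

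The results concern the projected density. They do not recover $f$ itself, and they do not say which faults remain visible after projection. The constants depend on $m$ and $\Lambda$, and no claim is made about performance in moderate dimensions. When $k$ is proportional to $d$, Corollary 1 excludes consistent estimation from polynomially many observations, but the exact sample size is not determined here.
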